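# Probabilistic Propositional Planning: EXPTIME-Completeness Without Preconditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Littman (1997) proved that plan existence is EXPTIME-complete for fully observable probabilistic planning with conjunctive goals. This paper shows that it remains so when actions have no preconditions and no conditional effects: each action rolls a fair die with at most 30 faces, and each face sets one proposition. Here the success threshold is part of the input and is compared exactly. If the dice may be loaded, any fixed rational threshold strictly between 0 and 1 suffices. For the same fair dice, the polynomial-horizon problem is PSPACE-complete. For threshold 1, the paper locates the boundary for actions whose outcomes each set one proposition. The problem is solvable in polynomial time without preconditions, and it is EXPTIME-complete when each action has one precondition and tosses a fair coin.

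## Introduction

A probabilistic planning operator (Kushmerick, Hanks, & Weld 1995) does two things. It inspects the state, through preconditions and conditional effects, and it changes the state at random. Littman (1997) showed that deciding whether such operators can achieve a goal with a given probability is EXPTIME-complete, and PSPACE-complete over a polynomial horizon. He proposed studying restricted actions, and expected that tractability would require very severe restrictions.

The corresponding study of deterministic planning is well advanced. Plan existence is polynomial for operators without preconditions and NP-hard for operators with one precondition and one effect (Bylander 1994). It is PSPACE-complete with two preconditions and one effect (Jonsson, Jonsson, & Lööw 2014). Edelkamp et al. (2026) report that its exact complexity with one precondition and one effect is open.

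Later work on the probabilistic problem has varied the form of the plan (Littman, Goldsmith, & Mundhenk 1998), the horizon, and the degree of observability (Mundhenk et al. 2000; Rintanen 2004). EXPTIME-hardness is also known for structured models such as queueing networks (Papadimitriou & Tsitsiklis 1999) and random populations (Mascle, Shirmohammadi, & Totzke 2019). The closest result on restricted actions is Littman's own translation between representations, which gives hardness for actions of constant size. Those actions still test several propositions, and the tests carry out the computation.

This paper shows that the tests can be removed altogether. After the definitions, the first technical section proves EXPTIME-completeness for actions with no preconditions and one effect per outcome, a class whose deterministic counterpart is trivial. The second proves PSPACE-completeness for the same actions over a polynomial horizon. The third treats plans that must succeed with probability 1, where EXPTIME-hardness begins at exactly one precondition. We know of no earlier EXPTIME-hardness result for either class of actions.

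## Basic Definitions

A planning problem has a finite set of propositions, an initial state $s_0$, a goal set $g$, and a set of actions. A state is identified with its set of true propositions, and it is a goal state if it contains $g$. A *literal* is a proposition $q$ or its negation $\neg q$.

A *die action* consists of a set of literals, its *preconditions*, and a nonempty list of literals, its *faces*. Faces may repeat. The action can be executed when its preconditions hold. One face is then drawn uniformly at random and made true, and nothing else changes. In a *loaded* die action, faces are drawn in proportion to positive rational weights.

A die action of bounded size can be written in Littman's sequential-effects tree representation (ST) with boundedly many nodes. Each affected proposition gets a tree that gives its conditional probability, given the old values of the propositions mentioned and the new values already drawn. When a precondition fails, the trees change nothing. Our hardness results therefore concern subclasses of ST.

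A plan chooses actions with full knowledge of the history, and execution stops at a goal state. Let $\mathrm{val}(s)$ be the greatest probability with which a plan reaches a goal state from $s$. The maximum is attained. At a non-goal state with an executable action,
$$\mathrm{val}(s)=\max_a \mathrm{E}_a[\mathrm{val}(s')],\tag{1}$$
where $s'$ is the state after action $a$ (Puterman 1994).

The *plan-existence* problem asks whether $\mathrm{val}(s_0)\ge\theta$, for a rational $\theta$ written in binary. The *polynomial-horizon* problem counts only success within $l$ steps, with $l$ written in unary. For ST, these problems are in EXPTIME and PSPACE respectively (Littman 1997, Theorems 1 and 2).

## Plan Existence

This section proves that plan existence is EXPTIME-complete without preconditions. As in Littman (1997), chance plays the opponent in a game. As in Rintanen (2004), the game comes from an alternating Turing machine.

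A *flowchart* is a directed graph together with a set of bits. The graph has no loops and at most one edge between any two nodes. In-degrees and out-degrees are at most two. An edge is unlabelled, or carries a test $y=b$, or carries an assignment $y:=b$, where $y$ is a bit and $b\in\{0,1\}$. An assignment edge is the only edge leaving its tail. Each node belongs to the planner or to chance. A chance node has two unlabelled outgoing edges, numbered 0 and 1.

A *position* consists of a node and values for the bits. The owner of the node moves along an outgoing edge whose test, if any, holds, and performs its assignment, if any.

*Lost* positions are defined inductively. A planner position is lost if all its successors are lost, which includes the case of no successors. A chance position is lost if some successor is lost. The *rank* of a lost position is the stage of this induction at which it first appears.

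**Lemma 1** *For each language in EXPTIME, a word can be mapped in polynomial time to a flowchart with positions $\pi^0$ and $\pi^*$ such that:*

1. *Play from $\pi^*$ follows a cycle forever, so $\pi^*$ is not lost.*
2. *If the word is in the language, the planner can force play from $\pi^0$ to $\pi^*$.*
3. *Otherwise, $\pi^0$ is lost.*

*For a language in PSPACE, the rank in the third case can be bounded by a polynomial.*

**Proof:** EXPTIME is alternating polynomial space, and PSPACE is alternating polynomial time (Chandra, Kozen, & Stockmeyer 1981). Take a corresponding machine with one binary tape and at most two choices per step. By adding a step counter, make it halt on every branch.

The bits hold the tape. There is a planner node for each pair of a control state and a head position. If the state is not halting, two test edges read the scanned cell. Each leads to a node that selects a transition, and this node belongs to chance if the state is universal and there are two choices. An assignment edge then writes the cell and leads to the next pair.

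Rejecting nodes have no outgoing edges. Accepting nodes lead through a chain that clears all bits and then into a directed triangle of unlabelled edges. The position on entering the triangle is $\pi^*$. Subdividing edges and merging incoming edges through binary trees gives the conditions on the graph. □

We break each move into changes of single variables. A *flip game* is played on Boolean *switches*. A *rule* $(\alpha,F)$ consists of a partial assignment $\alpha$ and a nonempty set $F$ of switches mentioned in $\alpha$. In each turn, the planner picks a rule whose assignment holds, and the opponent flips one switch in $F$.

Given a flowchart, take one switch for each node and each bit. Say that node $v$ is *alone* if its switch is 1 and the switches of all its neighbors are 0. There are four kinds of rule.

| Kind | One rule for each | Assignment $\alpha$ | $F$ |
|---|---|---|---|
| advance | edge $v\to v'$ leaving a planner node | $v$ alone; also $y=b$ if the label is $y=b$ or $y:=b$ | $\{v'\}$ |
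| write | edge leaving $v$ with label $y:=b$ | $v$ alone and $y=1-b$ | $\{y\}$ |
| branch | chance node $v$ | $v$ alone | both successors of $v$ |
| clear | edge $v\to v'$ | $v=v'=1$ | $\{v\}$ |

Initially the switches encode $\pi^0$, with just one node switch on. After an advance or a branch, only the corresponding clear rule applies. Each flowchart move thus becomes two or three flips, with the same choices for both players. If the word is in the language, the planner can play forever. If $\pi^0$ is lost with rank $r$, the opponent can limit the play to $3r$ flips.

It remains to enforce the assignments $\alpha$ without testing them. We construct an explicit upper bound $V$ on the success probability. An action preserves the expectation of $V$ only in states where it is meant to be used. With threshold $V(s_0)$, the planner cannot afford to use it anywhere else. Certifying optimal play by such a function is a classical method (Dubins & Savage 1965). The work here lies in making the bound attainable exactly when the planner wins the game.

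**Theorem 1** *Plan existence is EXPTIME-complete for die actions with no preconditions and at most 30 faces.*

**Proof:** Membership follows from membership for ST. For hardness, take the flip game above, with $m\ge2$ switches indexed modulo $m$.

*Propositions.* Switch $i$ has a *block* $B_i=\{x_i,u_i,p_i\}$. One more proposition, $\mathit{alive}$, is never added by any action, like Littman's no-error proposition. The goal set contains all propositions. The initial state contains $\mathit{alive}$ and those $x_i$ whose switches are on.

Call a state *live* if it contains $\mathit{alive}$. For live states define
$$V(s)=\prod_{i=1}^m\frac{(|s\cap B_i|+1)!}{24},$$
and put $V(s)=0$ otherwise. Then $0\le V\le1$, and $V=1$ at the goal.

*Packets.* The *score* of a face in a live state is the relative change in $V$ that it causes. In a block with $k$ true propositions, adding a false proposition scores $k+1$, and deleting a true one scores $-k/(k+1)$. A face that changes nothing scores 0, and $\neg\mathit{alive}$ scores $-1$.

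A *packet* is a list of faces on one block $B=\{x,u,p\}$. Its score is the sum of their scores. This depends only on the set $T\subseteq B$ of true propositions.

For $S\subset B$ and $q\in B\setminus S$, the packet $\mathrm{push}(S,q)$ has one face $q$, and three faces $\neg q'$ for each $q'\in B\setminus(S\cup\{q\})$. Its score is:

- at most 0, if $q\in T$;
- $|T|+1$, if $T\subseteq S$;
- $2-3/2=1/2$, if $q\notin T$, $T\not\subseteq S$ and $|T|=1$;
- $3-2|T\setminus S|=2|S|-1$, if $q\notin T$, $T\not\subseteq S$ and $|T|=2$, in which case $|S|\le1$.

So the score has a unique maximum, equal to $|S|+1$, at $T=S$. We call the unique maximizing set of a packet its *home* and the maximum its *peak*. The rules use four packets.

| Packet | Faces | Home | Peak | Number of faces plus peak |
|---|---|---|---|---|
| $\mathrm{keep}_0$ | $\neg x,\neg u,\neg p$ | $\emptyset$ | 0 | 3 |
| $\mathrm{keep}_1$ | $\mathrm{push}(\{x\},p)$ | $\{x\}$ | 2 | 6 |
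| $\mathrm{flip}_0$ | $\mathrm{push}(\emptyset,x)$ | $\emptyset$ | 1 | 8 |
| $\mathrm{flip}_1$ | two copies each of $\mathrm{keep}_1$ and $\neg x$ | $\{x\}$ | 3 | 13 |

For the last row, the score at $\{x\}$ is $2(2-1/2)=3$. Elsewhere $\mathrm{keep}_1$ scores at most 1, so $\mathrm{flip}_1$ scores at most 2.

*Actions.* Each action has the faces listed below, together with as many faces $\neg\mathit{alive}$ as the sum of the peaks of its packets.

1. There is a **rule** action for each rule $(\alpha,F)$. For each switch $i$ to which $\alpha$ gives a value $b$, it has a packet on $B_i$. The packet is $\mathrm{flip}_b$ if $i\in F$ and $\mathrm{keep}_b$ otherwise.
2. There is a **fill** action for each packet $\mathrm{push}(S,q)$ on $B_i$ with $q\in\{x_i,u_i\}$, except $\mathrm{push}(\emptyset,x_i)$.
3. The **seal** action for block $i$ has the packet $\mathrm{push}(\{x_i,u_i\},p_i)$ and one extra face $\neg u_{i+1}$.

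A node has at most four neighbors, and the tail of an assignment edge has at most three. The numbers of faces are therefore at most $6+8+9+6=29$ for advance, $6+9+13=28$ for write, $6+16+6=28$ for branch, and $13+6=19$ for clear. Fill and seal actions have at most 8. Every action has a face $\neg\mathit{alive}$.

In a live state, the scores of an action's faces sum to at most 0. Hence
$$\mathrm{E}_a[V(s')]\le V(s).\tag{2}$$
Call $a$ *tight* at the live state $s$ if equality holds. This happens exactly when all its packets are at home and, for the seal action of block $i$, $u_{i+1}$ is false.

Scores are multiples of $1/12$, and $V\ge24^{-m}$ on live states. So when an action is not tight, the two sides of (2) differ by at least
$$\gamma=24^{-m}/360.$$
By (2), $V$ is a nonnegative supermartingale under every plan, and so $\mathrm{val}\le V$. Set $\theta=V(s_0)$. The construction takes polynomial time.

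*If the word is in the language, then $\mathrm{val}(s_0)=\theta$.* We give a plan that uses only tight actions while the state is live.

Call block $i$ *fresh* if $u_i$ and $p_i$ are false. While all blocks are fresh, read the $x_i$ as switches and execute the rule actions of a strategy that plays forever. These actions are tight. A live outcome does one of three things: it changes nothing, it flips a switch in $F$, or it adds $p_i$ to a block whose state is $\{x_i\}$. In the first case, repeat the action. In the second, continue the game.

In the third case, leave the game and complete the blocks $j=i+1,i+2,\ldots,i-1$ in that order. For block $j$, use fill actions to add $u_j$ and then, if necessary, $x_j$. Then seal the block. The seal is tight because $u_{j+1}$ is still false. Finally add $u_i$ with $\mathrm{push}(\{x_i,p_i\},u_i)$. Each of these actions is tight, and each live outcome either adds the intended proposition or changes nothing. Repeat each action until it succeeds.

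Under this plan $V$ is a martingale. The probability of being in a live non-goal state after $l$ steps is at most $(29/30)^l$. Therefore
$$\Pr(\text{goal within } l \text{ steps})\ge V(s_0)-(29/30)^l.\tag{3}$$
Letting $l$ grow proves the claim.

*If $\pi^0$ is lost with rank $r$, then $\mathrm{val}(s_0)<\theta$.* Put $D=V-\mathrm{val}\ge0$. At each live non-goal state $s$, fix an action $a(s)$ attaining the maximum in (1). Then
$$D(s)=\bigl(V(s)-\mathrm{E}_{a(s)}[V(s')]\bigr)+\mathrm{E}_{a(s)}[D(s')].$$
Thus $D(s)\ge D(s')/30$ for each possible outcome $s'$ of $a(s)$. Also $D(s)\ge\gamma$ if $a(s)$ is not tight.

Build a path from $s_0$, continuing as long as the current state $s$ is not the goal and $a(s)$ is tight. For a rule action, take the outcome that makes the flip chosen by the opponent's winning strategy. For a fill or seal action, take the outcome that adds a proposition.

No $u_i$ or $p_i$ is deleted along this path, so a block changed by a fill or a seal is never fresh afterwards. Tight rule actions involve only fresh blocks, and fresh blocks have been changed only by flips. The rules used therefore form a legal play of the flip game, and there are at most $3r$ of them. There are at most $3m$ fill and seal steps, since each adds a proposition permanently.

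The path cannot end at the goal. If it did, every $p_i$ would have been added by a seal, at a time when $u_i$ was true and $u_{i+1}$ false. Then $u_i$ would have become true strictly before $u_{i+1}$ for every $i$ modulo $m$, which is impossible.

So the path ends at a state where $a(s)$ is not tight, and
$$\mathrm{val}(s_0)\le V(s_0)-\gamma\,30^{-3r-3m}.\tag{4}$$
This completes the reduction. □

The threshold in this proof is exponentially small. Loading the dice lets us fix it in advance.

**Corollary 1** *For each fixed rational $\theta$ with $0<\theta<1$, plan existence with threshold $\theta$ is EXPTIME-complete for loaded die actions with no preconditions and at most 30 faces.*

**Proof:** Let $\varepsilon=(1-\theta)/(9m)$. In $V$, replace the factor $(k+1)!/24$ for a block with $k$ true propositions by $w_k$, where $w_3=1$ and $w_{k+1}/w_k=1+(k+1)\varepsilon$. Define scores as relative changes divided by $\varepsilon$.

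Additions score $k+1$ as before. Deletions score $-k/(1+k\varepsilon)\le-k/(k+1)$. So no packet's score increases. Scores at home are unchanged, except that $\mathrm{flip}_1$ now scores $4-2/(1+\varepsilon)>2$. All homes therefore stay the same.

In each action, replace the faces $\neg\mathit{alive}$ by a single such face whose weight is $\varepsilon$ times the sum of the peaks. Give the other faces weight 1. Then (2) holds, with the same tight actions.

Now $V(s_0)\ge(1+3\varepsilon)^{-3m}>1-9m\varepsilon=\theta$. Put $\kappa=\theta/V(s_0)$. Add a goal proposition $q$, initially false, and an action that yields $q$ with probability $\kappa$ and $\neg\mathit{alive}$ otherwise. Multiply $V$ by $\kappa$ wherever $q$ is false, so that $V(s_0)=\theta$.

The new action satisfies (2), and it is tight exactly when $q$ is false. The successful plan executes it first, and the path in the negative case uses it at most once. Both arguments of Theorem 1 now apply, with other positive numbers in place of $1/30$ and $\gamma$. □

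## Polynomial-Length Plans

Every action in the construction fails for good with probability at least $1/30$. Long executions therefore contribute little to the success probability. For games of polynomial length, a polynomial horizon is enough to separate the two cases.

**Theorem 2** *Polynomial-horizon plan existence is PSPACE-complete for die actions with no preconditions and at most 30 faces.*

**Proof:** Membership again follows from membership for ST. For hardness, apply the construction of Theorem 1 to a language in PSPACE. Let $r$ be the polynomial bound on the rank given by Lemma 1, and put $\delta=\gamma\,30^{-3r-3m}$.

Use the threshold $V(s_0)-\delta/2$, which has polynomially many bits. Choose $l=O(r+m)$ with $(29/30)^l\le\delta/2$. If the word is in the language, (3) gives a plan that meets the threshold within $l$ steps. Otherwise, (4) shows that no plan meets it. □

## Almost-Sure Plans

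Littman's reduction uses $\theta=1$, which Corollary 1 excludes. At this threshold, the problem without preconditions is easy.

**Theorem 3** *For fair or loaded die actions with no preconditions, plan existence with $\theta=1$ is decidable in polynomial time.*

**Proof:** Call $U\subseteq g$ *repairable* if each $q\in U$ is a face of some action that can delete no proposition of $g\setminus U$. A union of repairable sets is repairable. The largest such set $U^*$ is found by starting from $g$ and repeatedly removing propositions that violate the condition. We claim that $\mathrm{val}(s_0)=1$ exactly when $g\setminus s_0\subseteq U^*$.

Suppose the inclusion holds. Repeatedly pick a false goal proposition and execute its repairing action. The false goal propositions stay within $U^*$. From every state reached, the probability of finishing within $|g|$ steps is bounded away from 0. So the plan succeeds with probability 1.

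Conversely, let $U$ be the set of goal propositions that are false in some state of value 1. For $q\in U$, an optimal plan from such a state executes, with positive probability, an action with face $q$. All outcomes of that execution have value 1. Every goal proposition that the action can delete is therefore in $U$. So $U$ is repairable, and $\mathrm{val}(s_0)=1$ implies $g\setminus s_0\subseteq U\subseteq U^*$. □

One precondition restores the full complexity, even with two faces. Write $\lambda\Rightarrow\mu\mid\nu$ for the action with precondition $\lambda$ and faces $\mu,\nu$. Write $\lambda\Rightarrow\mu$ when both faces are $\mu$.

The difficulty is that an action cannot both consult a control state and read data. An unwelcome outcome can also often be undone and the action retried. We deal with both problems using a *shuttle*, a chain of propositions along which truth spreads to the right and falsehood to the left. (Edelkamp et al. (2026) study related deterministic chains in which both spread the same way.)

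The shuttle has two flags, $R$ and $L$, which can be restored only at its right and left ends respectively. Losing both is fatal. The first half of a game move endangers $R$, and the second half endangers $L$. The planner must therefore cross the shuttle back and forth, and the move is checked on the way.

**Theorem 4** *Plan existence with $\theta=1$ is EXPTIME-complete for die actions with one precondition and two faces.*

**Proof:** Membership follows from membership for ST. For hardness, take a flowchart from Lemma 1. Write a position as $\pi=(\pi_0,\ldots,\pi_n)$, where *cell* 0 holds the node and the other cells hold the bits.

*Propositions.* We use:

- a *value mark* $[i,a]$ for each possible value $a$ of each cell $i$;
- a *step mark* $[0,v,v']$ for each edge, and $[i,a,b]$ for each $i\ge1$ and $a,b\in\{0,1\}$;
- coin propositions $c_0,c_1$;
- five *flags* $R,L,h,f_0,f_1$;
- shuttle propositions $z_1,\ldots,z_k$, with $k$ chosen below.

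Let $M(\pi)$ be the set of marks $[i,\pi_i]$. For a move from $\pi$ to $\pi'$, let $M(\pi,\pi')$ be the set of marks $[i,\pi_i,\pi'_i]$. The initial state consists of $M(\pi^0)$ and the flags. The goal set consists of $M(\pi^*)$ and the flags.

*Checks.* An edge *permits* a bit to go from $a$ to $b$ in three cases: it tests that bit and $a=b$ is the tested value; it assigns $b$ to that bit; or it does not mention that bit and $a=b$. The following pairs are *conflicts*:

- two distinct step marks of the same cell;
- $[0,v,v']$ and $[i,a,b]$, if the edge does not permit bit $i$ to go from $a$ to $b$;
- $[0,v,v']$ and $f_e$, if $v$ is a chance node and the edge has number $1-e$.

Define a list $A_1,\ldots,A_{k-1}$. It begins with $\{R\},\{f_0\},\{f_1\},\{h\}$. Next come the singletons of all value marks, then all conflicts, and finally one or more copies of $\{R\}$.

Define a second list $q_1,\ldots,q_{k-1}$. Every step mark occurs among $q_2,\ldots,q_{k-2}$. All other entries, including $q_{k-1}$, are $L$. A polynomial $k$ accommodates both lists.

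*Actions.* Here $e\in\{0,1\}$, $1\le t<k$, and $[i,a,b]$ ranges over the step marks.

| Name | Actions |
|---|---|
| propose | $[i,a]\Rightarrow[i,a,b]\mid\neg R$ |
| commit | $[i,a,b]\Rightarrow[i,b]\mid\neg L$ |
| toss | $h\Rightarrow c_0\mid c_1$ |
| reset | $f_e\Rightarrow\neg c_e\mid\neg L$ |
| right$_t$ | $z_t\Rightarrow z_{t+1}\mid\neg q$, one for each $q\in A_t$ |
| left$_t$ | $\neg z_{t+1}\Rightarrow\neg z_t\mid\neg q_t$ |
| depart | $R\Rightarrow z_1$ and $L\Rightarrow\neg z_k$ |
| restore | $z_k\Rightarrow R$, $\ \neg z_1\Rightarrow L$, $\ c_e\Rightarrow h$, $\ \neg c_e\Rightarrow f_e$ |

In every reachable state, the true shuttle propositions are $z_1,\ldots,z_t$ for some $0\le t\le k$. We say that the shuttle is *at* $t$, and we consider only states of this form.

*If the planner can force $\pi^*$, then $\mathrm{val}(s_0)=1$.* Call a state *ready* for $\pi$ if $M(\pi)$ and the flags are true, $c_0$ and $c_1$ are false, and the shuttle is at 0. To *perform* an action is to repeat it until its first face holds. No second face destroys its own action's precondition, so this ends with probability 1. From a state ready for $\pi$, proceed as follows.

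1. Depart and move the shuttle to 4. Restore $f_0$ and $f_1$.
2. Toss once, obtaining some $c_e$. Move to 5 and restore $h$.
3. At a chance position, let $\pi'$ be the successor along edge $e$. Otherwise, let it be the successor chosen by the winning strategy. Perform the propose actions for $M(\pi,\pi')$.
4. Move to $k$. Each conflict contains $f_{1-e}$ or a step mark outside $M(\pi,\pi')$. Use the right action that endangers such a member. Afterwards restore $f_{1-e}$.
5. Restore $R$ and depart to $k-1$. This is possible because $L$ has not been endangered.
6. Perform the commit actions for $M(\pi,\pi')$ and the reset of $c_e$. Move to 0, which endangers only step marks and $L$. Restore $L$.

The resulting state is ready for $\pi'$. Extra marks may remain true, but marks occur only positively in preconditions and in the goal. With probability 1, the plan reaches a state ready for $\pi^*$, which is a goal state.

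*If $\pi^0$ is lost, then $\mathrm{val}(s_0)<1$.* Call a state *losing* if its value is less than 1. The goal is unreachable in each of the following situations.

- **(D1)** Some cell has no true mark.
- **(D2)** $h$, $c_0$ and $c_1$ are all false.
- **(D3)** For some $e$, $c_e$ is true and $f_e$ is false.
- **(D4)** $R$ and $L$ are both false.

The first three situations persist under every action. For (D4), suppose that $R$ is restored first. The shuttle is then at $k$ and cannot leave without $L$, so $L$ is never restored. The other case is symmetric.

We use the following *trap principle*. Let $K$ be a set of non-goal states. Suppose that whenever an action executed in a state of $K$ can lead out of $K$, one of its outcomes in that state is losing. Then every state of $K$ is losing. Indeed, a plan that succeeds with probability 1 must leave $K$, so it enters a losing state with positive probability, a contradiction.

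Let $\mathrm{Start}(\pi)$ be the set of states in which all true marks lie in $M(\pi)$, and either $L$ is false or the shuttle is at 0 or 1. We prove by induction on rank that, for lost $\pi$, all these states are losing. This suffices because $s_0\in\mathrm{Start}(\pi^0)$.

Fix a lost $\pi$. If it is a chance position, let $e$ number an edge to a lost position of smaller rank, and call that successor *allowed*. Otherwise let $e=0$ and call every successor allowed. By induction, $\mathrm{Start}(\pi')$ is losing for each allowed $\pi'$. We work backwards through one round in five steps. None of the sets in steps 1–4 contains a goal state, since their states lack a flag or lack all value marks.

**1. The return trip.** Fix an allowed $\pi'$. For $1\le t<k$, let $\mathrm{Back}_t$ consist of the states in which:

- $L$ is false and the shuttle is at $t$ or higher;
- all true marks lie in $M(\pi,\pi')\cup M(\pi')$;
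- $q_j$ is false for every $j>t$.

In $\mathrm{Back}_1$ all step marks are false, so $\mathrm{Back}_1\subseteq\mathrm{Start}(\pi')$. For $t\ge2$, only propose and left$_t$ can lead out of $\mathrm{Back}_t$. The second face of propose gives (D4). The second face of left$_t$ gives a state in $\mathrm{Back}_{t-1}$. By the trap principle and induction on $t$, every $\mathrm{Back}_t$ is losing.

**2. The turn.** Let $\mathrm{Turn}(\pi')$ consist of the states in which all true marks lie in $M(\pi,\pi')$, and either $R$ is false or the shuttle is at $k-1$ or $k$.

Only commit and left$_{k-1}$ can lead out of this set. Both have second face $\neg L$. That face gives (D4) if $R$ is false, and a state in $\mathrm{Back}_{k-1}$ otherwise. So $\mathrm{Turn}(\pi')$ is losing for every allowed $\pi'$.

**3. The outward trip.** Let $N$ consist of $M(\pi)$ and all step marks $[i,\pi_i,b]$. Call $A_j$ *binding* if it is the singleton of a value mark, or a conflict that does not contain $f_{1-e}$. For $4\le t<k$, let $\mathrm{Out}_t$ consist of the states in which:

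- $R$ is false, $c_e$ is true, and the shuttle is at $t$ or lower;
- all true marks lie in $N$;
- every binding $A_j$ with $j<t$ has a false member.

Consider a state of $\mathrm{Out}_{k-1}$ in which neither (D1) nor (D3) holds. All value marks are false, each cell has exactly one true step mark, and $f_e$ is true. The binding conflicts force these step marks to describe a legal move from $\pi$ to an allowed $\pi'$. The state thus lies in $\mathrm{Turn}(\pi')$. Hence $\mathrm{Out}_{k-1}$ is losing.

Now let $t<k-1$. In $\mathrm{Out}_t$, neither $R$ nor $f_e$ can be restored. A propose action stays within $\mathrm{Out}_t$. It can add only a step mark in $N$, and it requires a true value mark, in which case no conflict has index below $t$.

So only commit, reset and right$_t$ can lead out of $\mathrm{Out}_t$. The second face of commit or reset gives (D4). The second face of right$_t$ makes a member of $A_t$ false, giving a state in $\mathrm{Out}_{t+1}$. By downward induction, every $\mathrm{Out}_t$ is losing.

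**4. The toss.** Let $G$ consist of the states in which $R,c_0,c_1$ are false, the shuttle is at 4 or lower, and all true marks lie in $N$. Only commit, toss and right$_4$ can lead out of $G$. They have outcomes in (D4), $\mathrm{Out}_4$ and (D2) respectively. So $G$ is losing.

Let $H$ consist of the states in which $R$ is false, $c_{1-e}$ is true, and the shuttle is at $3-e$ or lower. Only reset and right$_{3-e}$ can lead out of $H$. Since $A_{3-e}=\{f_{1-e}\}$, their second faces give (D4) and (D3) respectively. So $H$ is losing.

**5. The start.** The set $\mathrm{Start}(\pi)$ contains no goal state, because $\pi\ne\pi^*$. Only propose and right$_1$ can lead out of it, and both have second face $\neg R$.

If $L$ is false, that face gives (D4). Otherwise it gives a state with $R$ false, the shuttle at 0 or 1, and all true marks in $M(\pi)$. Whatever the values of $c_0$ and $c_1$, this state lies in $\mathrm{Out}_4\cup G\cup H$. So $\mathrm{Start}(\pi)$ is losing, and the induction is complete. □

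## Discussion

Both of Littman's completeness theorems hold for actions that draw a single literal from a fixed distribution. Preconditions are unnecessary because a conjunctive goal already makes the cost of an outcome depend on the state. Deleting a false proposition costs nothing, and deleting a true one lowers the chance of success.

Theorem 4 is tight in two respects. Without its one precondition, the problem is polynomial by Theorem 3. If each action can affect only one proposition, the problem is in PSPACE. Such an action has at most one outcome other than the current state, and it can be repeated until that outcome occurs, so plan existence becomes reachability in a succinct graph. In ST terms, one tree per action gives a problem in PSPACE, while two trees of bounded size give EXPTIME-completeness.

Success with probability 1 is equivalent to the existence of a strong cyclic plan in the sense of Cimatti et al. (2003). Theorem 4 therefore also shows that strong cyclic planning is EXPTIME-complete with one precondition, two outcomes and one effect per outcome. It does not settle the deterministic problem with one precondition and one effect.

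Two questions remain for actions without preconditions. We do not know the least number of faces that gives EXPTIME-hardness. Also, the gap in (4) can be doubly exponentially small, so Theorem 1 says nothing about approximating the success probability to a fixed accuracy.
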